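# Solvable Classes of Generalized Vector Equilibrium Problems under Additivity and Projective Invariance, with a Fractional Ekeland Variational Principle

Claude

*Autonomous unpublished manuscript*

We consider classes of continuous compact-valued bifunctions on polytopes that contain the linear vector programs and are stable under positive linear combinations and weighted linear-fractional changes of variables. We determine all such classes for which the generalized vector equilibrium problem always has a weak solution. The maximal ones are indexed by a normalized positive linear functional and a number $\alpha\in[0,1]$. The endpoints are cyclic antimonotonicity and diagonal convexity, and the intermediate classes are defined by fractional derivatives of order $\alpha$. Under semicontinuity and growth assumptions, an Ekeland variational principle holds in every Banach space for $\alpha<1$ and fails in general for $\alpha=1$.

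## 1. Introduction

Existence theorems for equilibrium problems have two main sources. One is Ky Fan's inequality [1], which rests on convexity in the second variable. Zhou and Chen [2] relaxed this assumption to diagonal convexity; see also [3]. The other source is Ekeland's principle [4], which was transferred to bifunctions satisfying the triangle inequality in [5, 6]. Set-valued versions are due to Zeng and Li [7] and to Qu and Cheng [8]. The latter obtain a variational principle and existence theorems from the inclusion
$$f(x,y)+f(y,z)\subset f(x,z)+D,\tag{1}$$
where $D$ is the ordering cone. Castellani and Giuli [9] replaced the scalar triangle inequality by the weaker condition of cyclic antimonotonicity. Further results in this direction appear in [10, 11].

These papers give sufficient conditions. Here we ask the converse question: **which structural assumptions can take the place of (1) or of convexity?**

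The two assumptions share three properties. They hold for linear programs, they are preserved by positive linear combinations, and, after multiplication by a positive weight, they survive linear-fractional changes of variables. We classify the assumptions with these properties that guarantee a solution for continuous compact-valued bifunctions on polytopes (Theorem 12). In each case, one linear functional scalarizes the entire class. The scalarized bifunctions are then either all diagonally convex, or all bounded below, up to an arbitrarily small constant, by expressions
$$\int_0^1\big[g((1-s)x+sy)-g(x)\big]\,s^{-1-\alpha}(1-s)^{\alpha-1}\,ds$$
with a fixed $\alpha\in[0,1)$. For $\alpha=0$ this expression stands for $g(y)-g(x)$.

Thus the conditions of [9] and [2] are the endpoints of a single family, and among classes with the three properties no member of the family can be weakened. To our knowledge, the classification and the classes with $0<\alpha<1$ are new. These classes contain problems to which neither classical condition applies, and they admit an Ekeland principle under semicontinuity and growth assumptions (Theorem 14). Conditions that sums do not preserve, such as quasiconvexity or acyclicity, lie outside the classification.

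In what follows, $Y$ is a real Hausdorff topological vector space, $D\ne Y$ is a closed convex cone, and $e\in\operatorname{int}D$. Set-valued mappings have nonempty compact values and are added in the sense of Minkowski. Points are identified with singletons. The letters $P,Q$ denote polytopes, that is, convex hulls of nonempty finite sets. The standard simplex of $\mathbb R^N$ is $\Delta_N$, its vertices are $\delta_k$, and $|\cdot|$ is a Euclidean norm. For $f:X\times X\to2^Y$, we study the problem called (GVEP2) in [8]:
$$\text{find }\bar x\in X\text{ such that }f(\bar x,y)\cap(-\operatorname{int}D)=\emptyset\quad\forall y\in X.\tag{GVEP}$$

Section 2 introduces the classes and the fractional operators. Section 3 proves the classification, and Section 4 the variational principle. Section 5 characterizes the two endpoint classes without assuming projective invariance.

## 2. Preliminaries

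Let $\xi(u)=\min\{t\in\mathbb R:u\in te-D\}$. This functional is continuous and sublinear, and $\xi(u+te)=\xi(u)+t$ (see [12]). It is $1$-Lipschitz for the continuous seminorm $\|u\|_e=\max\{\xi(u),\xi(-u)\}$. As in [8], put $\zeta(A)=\min\xi(A)$ for compact $A$, and put $\zeta_f(x,y)=\zeta(f(x,y))$.

**Lemma 1** (see [8, 12]). *The functional $\zeta$ is subadditive and positively homogeneous, and $\zeta(A+te)=\zeta(A)+t$. Moreover, $\zeta(A)<t$ if and only if $A\cap(te-\operatorname{int}D)\neq\emptyset$. Its composition with a lower semicontinuous (resp., continuous) mapping is upper semicontinuous (resp., continuous).*

For continuous $\varphi:P\times P\to\mathbb R$, write $v(\varphi)=\max_x\min_y\varphi(x,y)$. If $f$ is continuous, (GVEP) on $P$ has a solution exactly when $v(\zeta_f)\ge0$.

The set
$$B=\{\ell\in Y^*:\ell\ge0\text{ on }D,\ \ell(e)=1\}$$
consists of the linear functionals $\ell\le\xi$. It is convex, equicontinuous, and weak* compact. For $\ell\in B$, put $f_\ell(x,y)=\min\ell(f(x,y))$. Then $f_\ell\le\zeta_f$.

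**Definition 2.** A *class* $\mathcal H$ assigns to each polytope $P$ a set $\mathcal H(P)$ of continuous mappings $f:P\times P\to2^Y$. It is *solvable* if (GVEP) has a solution for each member. It is *admissible with exponents* $(\beta,\alpha)\in\mathbb R^2$ if the following hold.

- **(a1)** Each $\mathcal H(P)$ is closed under sums and positive multiples.
- **(a2)** If $T:P\to Q$ is affine and $f\in\mathcal H(Q)$, then $f(Tx,Ty)$ belongs to $\mathcal H(P)$.
- **(a3)** If $C:P\to Y$ is affine, then $C(y)-C(x)$ belongs to $\mathcal H(P)$.
- **(a4)** If $\lambda:P\to(0,\infty)$ is affine, $T:P\to Q$ is such that $\lambda T$ is affine, and $f\in\mathcal H(Q)$, then $\lambda(x)^\beta\lambda(y)^\alpha f(Tx,Ty)$ belongs to $\mathcal H(P)$.

The mappings $T$ in (a4) are the linear-fractional, or projective, mappings familiar from [13]. They send segments to segments. The positive weight does not affect the solution set.

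**Remark 3.** The form of the weight is forced by consistency. Suppose that each pair $(T,\lambda)$ carries a positive weight $m_{T,\lambda}(x,y)$ that is continuous in all the data, equals $1$ when $\lambda\equiv1$, and is multiplicative under the composition $(T'\circ T,\ \lambda\cdot(\lambda'\circ T))$.

Let $\chi(s,t)$ be the weight at $(0,1)$ of the pair $\lambda(r)=(1-r)s+rt$, $T(r)=rt/\lambda(r)$ on $[0,1]$. Parametrizing the segments $[x,y]$ and $[Tx,Ty]$ affinely shows that, for any pair, $m_{T,\lambda}(x,y)=\chi(\lambda(x),\lambda(y))$. Composition gives $\chi(ss',tt')=\chi(s,t)\chi(s',t')$. Hence $\chi(s,t)=s^\beta t^\alpha$.

**Example 4.** The continuous mappings satisfying (1) form an admissible class with exponents $(0,0)$. Those satisfying $f(x,x)\subset D$ and
$$tf(x,y)+(1-t)f(x,z)\subset f(x,ty+(1-t)z)+D\qquad(0\le t\le1)$$
form an admissible class with $\alpha=1$ and any $\beta$. Adding the monotonicity condition $f(x,y)+f(y,x)\subset-D$ gives an admissible class with exponents $(1,1)$.

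Write $x_s=(1-s)x+sy$. For $0<\alpha<1$, put $c_\alpha=1/(\Gamma(\alpha)\Gamma(1-\alpha))$ and define measures on $(0,1)$ by
$$\rho_\alpha(ds)=c_\alpha s^{-1-\alpha}(1-s)^{\alpha-1}ds,\qquad \mu_\alpha(ds)=\alpha s^{\alpha-1}ds.$$
Let $\rho_0$ be the unit mass at $1$ and $\mu_0$ the unit mass at $0$. In all cases, $\mu_\alpha$ is a probability measure, $\int s\,d\rho_\alpha=1$, and $\int s^2d\rho_\alpha=1-\alpha$.

For $0\le\alpha<1$, a Lipschitz function $g$, and a real bifunction $\varphi$, set
$$\partial_\alpha g(x,y)=\int[g(x_s)-g(x)]\,\rho_\alpha(ds),\qquad I_\alpha\varphi(x,y)=\int\frac{\varphi(x_s,y)}{1-s}\,\mu_\alpha(ds).$$
If $g$ is affine or $\alpha=0$, then $\partial_\alpha g(x,y)=g(y)-g(x)$.

**Definition 5.** Let $\varphi:P\times P\to\mathbb R$ be continuous.

(i) For $0\le\alpha<1$, we write $\varphi\in\mathcal P_\alpha$ if, for every $\eta>0$, some Lipschitz $g$ satisfies $\varphi\ge\partial_\alpha g-\eta$.

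(ii) We write $\varphi\in\mathcal P_1$ if $\varphi$ is *diagonally convex* [2], that is, $\sum_jt_j\varphi(\bar y,y_j)\ge0$ for every convex combination $\bar y=\sum_jt_jy_j$.

A bifunction on an arbitrary convex set belongs to $\mathcal P_\alpha$ if its restriction to every polytope does. For $\ell\in B$, the class $\mathcal P_{\alpha,\ell}$ consists of all continuous $f$ with $f_\ell\in\mathcal P_\alpha$.

The members of $\mathcal P_0$ are exactly the continuous *cyclically antimonotone* bifunctions of [9], those with $\sum_i\varphi(y_i,y_{i+1})\ge0$ along every finite cycle. One inclusion follows by summation. For the other, let $g(y)$ be the infimum of the sums of $\varphi$ along chains of at least one step from a fixed point to $y$. Then $g$ is finite and continuous, $g(y)-g(x)\le\varphi(x,y)$, and $g$ is a uniform limit of Lipschitz functions.

In a suitable parameter, $\partial_\alpha$ is a multiple of Marchaud's fractional derivative. Part (iii) of the next lemma is the classical Abel inversion; see [14].

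**Lemma 6.** *Let $0\le\alpha<1$, and let $g$ be Lipschitz on a polytope.*

(i) *The bifunction $\partial_\alpha g$ is continuous. If $g_n\to g$ uniformly with bounded Lipschitz constants, then $\partial_\alpha g_n\to\partial_\alpha g$ uniformly.*

(ii) *For $(T,\lambda)$ as in (a4),*
$$\partial_\alpha(g\circ T)(x,y)=\big(\lambda(y)/\lambda(x)\big)^\alpha\,\partial_\alpha g(Tx,Ty).$$

(iii) $I_\alpha\partial_\alpha g(x,y)=g(y)-g(x)$.

*Proof.* Part (i) follows by dominated convergence from the bound
$$|g(x_s)-g(x)|\le\min\{s\operatorname{Lip}(g)|y-x|,\ 2\|g\|_\infty\},$$
applied to $g$ and to $g_n-g$. Parts (ii) and (iii) are immediate for $\alpha=0$, so let $\alpha>0$.

(ii) The substitution $s=t/(1+t)$ gives
$$\partial_\alpha g(x,y)=c_\alpha\int_0^\infty\Big[g\Big(\frac{x+ty}{1+t}\Big)-g(x)\Big]t^{-1-\alpha}dt.\tag{2}$$
The mapping $T$ sends $(x+ty)/(1+t)$ to $(Tx+t'Ty)/(1+t')$, where $t'=t\lambda(y)/\lambda(x)$. Changing the variable to $t'$ proves (ii).

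(iii) Put $\psi(t)=g((x+ty)/(1+t))$, so that $\psi'\in L^1(0,\infty)$. For $s=r/(1+r)$, formula (2) and Fubini's theorem give
$$\partial_\alpha g(x_s,y)=c_\alpha(1+r)^\alpha\int_0^\infty\frac{\psi(r+t)-\psi(r)}{t^{1+\alpha}}dt=\frac{c_\alpha}{\alpha}(1+r)^\alpha\int_r^\infty\frac{\psi'(u)}{(u-r)^\alpha}du.$$
Also, $(1-s)^{-1}\mu_\alpha(ds)=\alpha r^{\alpha-1}(1+r)^{-\alpha}dr$. Since $c_\alpha\int_0^ur^{\alpha-1}(u-r)^{-\alpha}dr=1$, we obtain $I_\alpha\partial_\alpha g(x,y)=\int_0^\infty\psi'=g(y)-g(x)$. $\square$

The next lemma constructs potentials. Its first part follows the additive eigenvalue method of weak KAM theory and ergodic optimization [15, 16].

**Lemma 7.** *Let $0\le\alpha<1$.*

(i) *Let $\psi:P\times P\to\mathbb R$ be bounded below and $1$-Lipschitz in its first variable for some seminorm. Then there is a function $g$, $1$-Lipschitz for that seminorm, such that $\inf_y(\psi-\partial_\alpha g)(x,y)$ is independent of $x$.*

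(ii) *For continuous $\varphi$ on $P\times P$, with $g$ ranging over the Lipschitz functions,*
$$\gamma(\varphi):=\sup_g\min_{x,y}(\varphi-\partial_\alpha g)(x,y)=\inf_g v(\varphi-\partial_\alpha g).\tag{3}$$
*Moreover, $\varphi\in\mathcal P_\alpha$ if and only if $\gamma(\varphi)\ge0$.*

(iii) *Let $X$ be a convex subset of a seminormed space. Let $\varphi\le\psi$ be real bifunctions on $X$, where $\varphi\in\mathcal P_\alpha$ and $\psi$ is $1$-Lipschitz in its first variable. Then $\partial_\alpha g\le\psi$ for some $1$-Lipschitz $g:X\to\mathbb R$.*

*Proof.* (i) Fix $o\in P$. The $1$-Lipschitz functions vanishing at $o$ form a compact convex subset $\mathcal G$ of $C(P)$. Let $\rho^n$ be the restriction of $\rho_\alpha$ to $[1/n,1]$, $n\ge2$, rescaled so that $\int s\,d\rho^n=1$. Its total mass $m$ is finite. Define
$$Ug(x)=\frac1m\sup_{y\in P}\Big[\int g(x_s)\,\rho^n(ds)-\psi(x,y)\Big].$$
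For $g\in\mathcal G$, the integral is Lipschitz in $x$ with constant $\int(1-s)\,d\rho^n=m-1$. Hence $Ug$ is $1$-Lipschitz. The operator $U$ is nonexpansive in the uniform norm, so Schauder's theorem gives a fixed point $g_n\in\mathcal G$ of $g\mapsto Ug-Ug(o)$. This means that
$$\inf_y\Big[\psi(x,y)-\int[g_n(x_s)-g_n(x)]\,\rho^n(ds)\Big]$$
is independent of $x$. Pass to a subsequence with $g_n\to g$ uniformly. Since $\int s\,d|\rho^n-\rho_\alpha|\to0$, Lemma 6(i) shows that the integrals converge uniformly to $\partial_\alpha g$. This proves (i).

(ii) If $\varphi-\partial_\alpha g'\ge c$ and $x$ minimizes $g'-g$, then $(\varphi-\partial_\alpha g)(x,\cdot)\ge c$. This proves "$\le$" in (3). For Lipschitz $\varphi$, part (i) gives equality. Both sides are $1$-Lipschitz in $\varphi$ for the uniform norm, so equality always holds. The last assertion is Definition 5.

(iii) Fix $o\in X$. On each polytope $P\subset X$ containing $o$, take $g_P$ from (i), with $g_P(o)=0$. The constant in (i) is at least $v(\varphi-\partial_\alpha g_P)$, which is nonnegative by (ii). Thus $\partial_\alpha g_P\le\psi$ on $P\times P$.

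Extend $g_P$ by zero and order the polytopes by inclusion. By Tychonoff's theorem, a subnet converges pointwise to a $1$-Lipschitz function $g$. The convergence is uniform on each segment, so the bound used in Lemma 6(i) gives $\partial_\alpha g\le\psi$. $\square$

## 3. Classification of the Solvable Admissible Classes

We shall use the quadratic bifunctions
$$R_\alpha(x,y)=|y|^2-|x|^2-\alpha|y-x|^2\qquad(\alpha\in\mathbb R).$$
For $0\le\alpha<1$ we have $R_\alpha=\partial_\alpha|\cdot|^2$, while $R_1(x,y)=2\langle x,y-x\rangle$. Hence $\pm R_\alpha\in\mathcal P_\alpha$ for all $\alpha\in[0,1]$.

**Lemma 8.** *For $\alpha\in[0,1]$ and $\ell\in B$, the class $\mathcal P_{\alpha,\ell}$ is solvable and admissible with exponents $(-\alpha,\alpha)$. If $\mathcal P_{\alpha,\ell}\subset\mathcal P_{\alpha',\ell'}$, then $(\alpha,\ell)=(\alpha',\ell')$.*

*Proof.* Conditions (a1)–(a3) follow from the definitions and $(f+f')_\ell=f_\ell+f'_\ell$.

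For $\alpha<1$, condition (a4) follows from Lemma 6(ii), because the weight is bounded on $P\times P$. Taking $g=0$ in (3) gives $v(\zeta_f)\ge v(f_\ell)\ge0$.

For $\alpha=1$, condition (a4) follows from $T\bar y=\sum_j(t_j\lambda(y_j)/\lambda(\bar y))\,Ty_j$. The closed sets $\{x:f_\ell(x,y)\ge0\}$ form a KKM family, so they have a common point [1, 2].

Suppose that $\mathcal P_{\alpha,\ell}\subset\mathcal P_{\alpha',\ell'}$. If $\ell\ne\ell'$, there is $u$ with $\ell(u)=0>\ell'(u)$, and the constant bifunction $u$ contradicts the inclusion. Moreover, $\pm(R_\alpha-R_{\alpha'})=\pm(\alpha'-\alpha)|y-x|^2$ belong to $\mathcal P_{\alpha'}$. Both have $v\ge0$ on a nontrivial segment, so $\alpha=\alpha'$. $\square$

To detect diagonal convexity, we need continuous bifunctions $h_N$ on $\Delta_N$ such that
$$\min_k h_N(x,\delta_k)\le\frac1N-|x|^2\qquad\forall x\in\Delta_N.\tag{4}$$

**Lemma 9.** *The bifunction $R_1/2$ satisfies (4). If $N\equiv3\pmod4$ is prime, so does some skew-symmetric bilinear form.*

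*Proof.* The first assertion holds because $\min_kx_k\le1/N$.

For the second, let $S$ be Paley's matrix [17], whose entry $S_{ik}$ is the Legendre symbol of $k-i$ modulo $N$. It is skew-symmetric, its row sums vanish, and $SS^{\mathsf T}=NI-J$, where $J$ is the all-ones matrix. For $x\in\Delta_N$, the numbers $r_k=x^{\mathsf T}S\delta_k$ are therefore at most $1$, have mean $0$, and have mean square $|x|^2-1/N$. Put $r=\min_kr_k$. Averaging $(1-r_k)(r_k-r)\ge0$ over $k$ gives $r\le1/N-|x|^2$. $\square$

**Lemma 10.** *Let a nonempty class $\mathcal H$ satisfy (a1) and (a2). Suppose that, for arbitrarily large $N$, there is $h_N$ satisfying (4) such that $v(\zeta_F+Ch_N)\ge0$ for all $F\in\mathcal H(\Delta_N)$ and $C>0$. Then $\mathcal H\subset\mathcal P_{1,\ell}$ for some $\ell\in B$.*

*Proof.* Let $Z$ consist of all vectors $w=\sum_jt_jw_j$, where $f\in\mathcal H(P)$ for some $P$, $\bar y=\sum_jt_jy_j$ is a convex combination in $P$ with positive weights, and $w_j\in f(\bar y,y_j)$. The set $Z$ is a convex cone. Indeed, two of its elements are added by using $f(x,y)+f'(x',y')$ on $P\times P'$ with the product weights.

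We claim that $\xi(w)\ge0$ for every such $w$. Fix $\eta>0$. Each function $u\mapsto\zeta(f(u,y_j)-w_j)$ is continuous on $P$ and nonpositive at $\bar y$. Hence, for some $C'$,
$$\zeta(f(u,y_j)-w_j)\le\eta+C'|u-\bar y|^2\qquad\forall u,j.$$
Let $J_1,\dots,J_N$ be independent random indices with distribution $(t_j)$. Define a random affine mapping $T:\Delta_N\to P$ by $Tx=\sum_ix_iy_{J_i}$. The finite Minkowski average
$$F(x,y)=\mathbb E\,f(Tx,Ty)$$
belongs to $\mathcal H(\Delta_N)$. By independence,
$$\mathbb E|Tx-\bar y|^2=|x|^2\sum_jt_j|y_j-\bar y|^2.$$
Since $F(x,\delta_k)=w+\mathbb E\big[f(Tx,y_{J_k})-w_{J_k}\big]$, Lemma 1 gives
$$\zeta_F(x,\delta_k)\le\xi(w)+\eta+C|x|^2\qquad\forall x,k,$$
with $C>0$ independent of $N$. By (4),
$$0\le v(\zeta_F+Ch_N)\le\xi(w)+\eta+C/N.$$
Letting $N\to\infty$ and then $\eta\to0$ proves the claim.

The Mazur–Orlicz form of the Hahn–Banach theorem now gives a linear $\ell\le\xi$ that is nonnegative on $Z$. This says that every $f_\ell$ is diagonally convex. $\square$

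**Lemma 11.** *Let $\mathcal H$ satisfy (a1)–(a3), and let $0\le\alpha<1$. If $\zeta_f\in\mathcal P_\alpha$ for every member $f$, then $\mathcal H\subset\mathcal P_{\alpha,\ell}$ for some $\ell\in B$.*

*Proof.* For $f\in\mathcal H(P)$, the function $\ell\mapsto\gamma(f_\ell)$ is concave on $B$, because $f_\ell$ is concave in $\ell$ and $\gamma$ is concave and monotone. It is weak* continuous, because $B$ is equicontinuous and $f(P\times P)$ is compact. There are two steps.

(a) *For each $f\in\mathcal H(P)$, we have $\max_{\ell\in B}\gamma(f_\ell)\ge0$.* On the convex set $P\times Y$, consider
$$\Phi((x,z),(y,z'))=\zeta(f(x,y)+z'-z).$$
By (a1)–(a3), the restriction of $f(x,y)+z'-z$ to any polytope belongs to $\mathcal H$. Hence $\Phi\in\mathcal P_\alpha$.

Fix $\eta>0$. The mapping $f$ is bounded and uniformly continuous for the Hausdorff pseudometric of $\|\cdot\|_e$. Therefore, for large $L$, the bifunction
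$$\Psi((x,z),(y,z'))=\max_{x'\in P}\big[\zeta(f(x',y)+z'-z)-L|x-x'|\big]$$
satisfies $\Phi\le\Psi\le\Phi+\eta$. It is $1$-Lipschitz in $(x,z)$ for the seminorm $L|x|+\|z\|_e$.

Fix $o\in P$. By Lemma 7(iii), the set of $1$-Lipschitz functions $G$ on $P\times Y$ with
$$G(o,0)=0,\qquad\partial_\alpha G\le\Phi+\eta$$
is nonempty. It is convex and compact for pointwise convergence. Since $\Phi$ depends on $z,z'$ only through $z'-z$, this set is preserved by the commuting continuous linear maps
$$G\mapsto G(\cdot\,,\cdot+u)-G(o,u)\qquad(u\in Y).$$
The Markov–Kakutani theorem gives a common fixed point. It has the form $G(x,z)=g(x)+\ell(z)$, where $g$ is Lipschitz and $\ell$ is additive and continuous, hence linear. Thus
$$\partial_\alpha g(x,y)+\ell(d)\le\zeta(f(x,y)+d)+\eta\qquad\forall d\in Y.$$
Replacing $d$ by $td$, dividing by $t$, and letting $t\to\infty$ gives $\ell\le\xi$. So $\ell\in B$. Taking $d=-u$ with $u\in f(x,y)$ gives $\partial_\alpha g(x,y)\le\ell(u)+\eta$. Hence $\gamma(f_\ell)\ge-\eta$, which proves (a).

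(b) *One functional serves the whole class.* Take $f_i\in\mathcal H(P_i)$ and $t_i>0$ for $1\le i\le n$. The bifunction $F(x,y)=\sum_it_if_i(x_i,y_i)$ belongs to $\mathcal H(\prod_iP_i)$. Using functions $g(x)=\sum_it_ig_i(x_i)$ in the second expression of (3), we get
$$\gamma(F_\ell)\le\sum_it_i\gamma((f_i)_\ell).$$
By (a), the maximum of the right side over $B$ is nonnegative for all positive $t_i$, and by continuity for all nonnegative $t_i$. The minimax theorem yields $\ell\in B$ with $\gamma((f_i)_\ell)\ge0$ for every $i$. Compactness of $B$ completes the proof. $\square$

**Theorem 12.** *Let $\mathcal H$ be admissible with exponents $(\beta,\alpha)$. Then $\mathcal H$ is solvable if and only if both of the following hold:*

(i) *either $\alpha=1$, or $0\le\alpha<1$ and $\beta=-\alpha$;*

(ii) *$\mathcal H\subset\mathcal P_{\alpha,\ell}$ for some $\ell\in B$.*

*Consequently, $(\alpha,\ell)\mapsto\mathcal P_{\alpha,\ell}$ is a bijection from $[0,1]\times B$ onto the maximal solvable admissible classes.*

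*Proof.* Sufficiency follows from Lemma 8. So does the last assertion, once necessity is proved.

Let $\mathcal H$ be solvable. Denote by $\mathcal L(P)$ the uniform closure of the linear space of real bifunctions $h$ with $\pm he\in\mathcal H(P)$. By (a1) and Lemma 1,
$$v(\zeta_f+h)\ge0\qquad\forall f\in\mathcal H(P),\ h\in\mathcal L(P).\tag{5}$$
By (a3), this includes $f=0$.

Let $p,q$ be real affine functions on $P$, and put $\lambda=1+tq$ for small $|t|$. Apply (a4), with $T=p/\lambda$, to the bifunctions $\pm(y-x)e$ on the interval $T(P)$. This gives
$$\lambda(x)^\beta\lambda(y)^\alpha\Big[\frac{p(y)}{\lambda(y)}-\frac{p(x)}{\lambda(x)}\Big]\in\mathcal L(P).\tag{6}$$
Since $\mathcal L(P)$ is a closed linear space, it contains the derivative of (6) at $t=0$, namely
$$W_{p,q}(x,y)=\big(\beta q(x)+\alpha q(y)\big)\big(p(y)-p(x)\big)-p(y)q(y)+p(x)q(x).$$
We distinguish four cases.

(a) *$\alpha+\beta\ne0$.* A direct calculation gives
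$$W_{p,q}-W_{q,p}=(\alpha+\beta)\big(q(x)p(y)-p(x)q(y)\big).$$
Thus $\mathcal L(\Delta_N)$ contains every skew-symmetric bilinear form. By (5) and Lemmas 9 and 10, $\mathcal H\subset\mathcal P_{1,\ell}$ for some $\ell$. It follows that both $W_{p,p}$ and $-W_{p,p}$ are diagonally convex. But
$$\sum_jt_jW_{p,p}(\bar y,y_j)=(\alpha-1)\Big(\sum_jt_jp(y_j)^2-p(\bar y)^2\Big),$$
so $\alpha=1$.

In the remaining cases $\beta=-\alpha$. Summing $-W_{p,p}$ over the coordinate functions shows that $R_\alpha\in\mathcal L(\Delta_N)$.

(b) *$\beta=-\alpha$ and $\alpha\notin[0,1]$.* Given $x\in\Delta_N$, choose $k$ with $x_k\le1/N$. We have
$$R_\alpha(x,\delta_k)=1-\alpha+2\alpha x_k-(1+\alpha)|x|^2.$$
If $\alpha>1$, this is at most $1-\alpha+2\alpha/N$, so $v(R_\alpha)<0$ for large $N$. If $\alpha<0$, it is at least $-\alpha+2\alpha/N$, so $v(-R_\alpha)<0$ for $N\ge3$. Both contradict (5).

(c) *$\beta=-1$ and $\alpha=1$.* Apply Lemmas 9 and 10 with $h_N=R_1/2$.

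(d) *$\beta=-\alpha$ and $0\le\alpha<1$.* By Lemma 6(ii), the bifunction (6) equals $\partial_\alpha(p/\lambda)$. For $p=1$, this gives
$$\sum_{n\ge0}(-t)^n\partial_\alpha(q^n)\in\mathcal L(P)$$
for all small $|t|$. The series converges uniformly, because $\sum_n(-t)^nq^n$ converges in the Lipschitz norm. Hence each coefficient $\partial_\alpha(q^n)$ lies in $\mathcal L(P)$.

Powers of affine functions span the polynomials. Every Lipschitz function on $P$ is a uniform limit of polynomials with bounded Lipschitz constants: extend it, mollify it, and approximate in $C^1$. By Lemma 6(i), $\partial_\alpha g\in\mathcal L(P)$ for every Lipschitz $g$.

Now (5) and (3) give $\gamma(\zeta_f)\ge0$, that is, $\zeta_f\in\mathcal P_\alpha$, for every member $f$. Lemma 11 yields (ii). $\square$

**Example 13.** Let $0<\alpha<1$, $P=[-1,1]^2$, and $g(x)=x_1^2-x_2^2$. Then
$$\varphi(x,y)=g(y)-g(x)-\alpha g(y-x)=\partial_\alpha g(x,y)$$
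belongs to $\mathcal P_\alpha$. For $u=(1,0)$ and $w=(0,1)$,
$$\varphi(u,-u)=\varphi(-u,u)=-4\alpha<0,\qquad\varphi(0,w)=\varphi(0,-w)=\alpha-1<0.$$
Hence no bifunction with the same signs as $\varphi$ is cyclically antimonotone or diagonally convex.

## 4. Ekeland Variational Principle of Fractional Order

Membership in $\mathcal P_\alpha$ is tested on polytopes only. For $\alpha<1$, it nevertheless gives a variational principle in infinite dimensions without compactness. Since $\zeta_f\ge f_\ell$, Theorem 12 shows that (b1) below holds whenever the restrictions of $f$ to polytopes lie in a solvable admissible class with $\alpha\ne1$.

**Theorem 14.** *Let $X$ be a nonempty closed convex subset of a Banach space, let $0\le\alpha<1$, and let $f:X\times X\to2^Y$ satisfy the following.*

- **(b1)** $\zeta_f\in\mathcal P_\alpha$.
- **(b2)** *For each $y\in X$, the mapping $f(\cdot,y)$ is lower semicontinuous and $\zeta_f(\cdot,y)$ is bounded above.*
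- **(b3)** *There are $\hat x\in X$ and $\kappa>0$ with $\zeta_f(x,\hat x)\le\kappa\|x-\hat x\|$ for all $x\in X$.*

*Then, for every $\varepsilon>0$, there is $\bar x\in X$ such that*

(i) $f(\bar x,y)\cap(-\varepsilon\|y-\bar x\|e-\operatorname{int}D)=\emptyset$ *for all $y\in X$;*

(ii) $\varepsilon\|\bar x-\hat x\|\le I_\alpha\zeta_f(\bar x,\hat x)$.

*Proof.* Write $\varphi=\zeta_f$. We use a relaxed limit of approximate potentials, in the manner of Barles and Perthame [18]. There are three steps.

(a) *Approximate potentials.* For integers $n\ge\kappa$, put
$$\varphi_n(x,y)=\sup_{x'\in X}\big[\varphi(x',y)-n\|x-x'\|\big].$$
This bifunction is finite, majorizes $\varphi$, and is $n$-Lipschitz in $x$. Each $\varphi(\cdot,y)$ is upper semicontinuous and bounded above. Hence, along any subsequence,
$$u_n\to u\quad\Longrightarrow\quad\limsup_n\varphi_n(u_n,y)\le\varphi(u,y).\tag{7}$$
If $M>0$ is an upper bound for $\varphi(\cdot,\hat x)$, then (b3) gives
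$$\varphi_n(x,\hat x)\le\min\{\kappa\|x-\hat x\|,M\}.\tag{8}$$
Lemma 7(iii) provides Lipschitz functions $g_n$ on $X$ with $g_n(\hat x)=0$ and $\partial_\alpha g_n\le\varphi_n$. By Lemma 6(iii) and (8),
$$-g_n(x)\le I_\alpha\varphi_n(x,\hat x)\le\theta(\|x-\hat x\|),\qquad\theta(r)=\int\min\Big\{\kappa r,\frac M{1-s}\Big\}\mu_\alpha(ds).\tag{9}$$
The function $\theta$ is continuous and nondecreasing, and $\theta(0)=0$. By dominated convergence, $\theta(r)/r\to0$ as $r\to\infty$.

(b) *Choice of $\bar x$.* Define
$$g(x)=\sup_j\ \inf\{g_n(x'):n\ge j,\ x'\in X,\ \|x'-x\|<1/j\}.$$
Then $g:X\to(-\infty,+\infty]$ is lower semicontinuous, $g(\hat x)=0$, and $g(x)\ge-\theta(\|x-\hat x\|)$. Consequently,
$$X_0=\{x\in X:g(x)+\varepsilon\|x-\hat x\|\le0\}$$
is nonempty, closed, and bounded, and $g$ is bounded below on it. Ekeland's principle [4] gives $\bar x\in X_0$ such that
$$g(x)+\varepsilon\|x-\bar x\|>g(\bar x)\tag{10}$$
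for all $x\in X_0\setminus\{\bar x\}$. By the triangle inequality, (10) also holds for $x\in X\setminus X_0$.

(c) *Passage to the limit.* Along a subsequence, choose $z_n\to\bar x$ with $g_n(z_n)\to g(\bar x)$. Fix $y\in X$, and let $u_n$ minimize $g_n+\varepsilon\|\cdot-z_n\|$ on the segment $[z_n,y]$. The sequence $(u_n)$ is relatively compact, and each cluster point $u$ satisfies $g(u)+\varepsilon\|u-\bar x\|\le g(\bar x)$. By (10), $u_n\to\bar x$.

Minimality of $u_n$ gives
$$g_n((1-s)u_n+sy)-g_n(u_n)\ge-\varepsilon s\|y-u_n\|\qquad(0\le s\le1).$$
Integrating against $\rho_\alpha$, we obtain
$$\varphi_n(u_n,y)\ge\partial_\alpha g_n(u_n,y)\ge-\varepsilon\|y-u_n\|.$$
By (7), $\varphi(\bar x,y)\ge-\varepsilon\|y-\bar x\|$. This is (i), by Lemma 1.

Finally, $\bar x\in X_0$ and (9) give
$$\varepsilon\|\bar x-\hat x\|\le-g(\bar x)\le\limsup_nI_\alpha\varphi_n(z_n,\hat x).$$
By (8), the integrands on the right are bounded above by $\kappa\sup_n\|z_n-\hat x\|$. Fatou's lemma and (7) yield (ii). $\square$

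For $\alpha=0$, estimate (ii) reads $\varepsilon\|\bar x-\hat x\|\le\zeta_f(\bar x,\hat x)$, and principles of this type are known on complete metric spaces [9, 10]. The new range is $0<\alpha<1$. Applying the theorem with $\varepsilon/2$ gives the form used in [8]:
$$f(\bar x,y)\cap(-\varepsilon\|y-\bar x\|e-D)=\emptyset\qquad\forall y\ne\bar x.$$

**Corollary 15.** *Under the assumptions of Theorem 14, suppose that some $\varepsilon>0$ has the following property: for every $x$ that does not solve (GVEP), there is $y\in X$ with*
$$f(x,y)\cap(-\varepsilon\|y-x\|e-\operatorname{int}D)\ne\emptyset.$$
*Then (GVEP) has a solution $\bar x$ satisfying Theorem 14(ii).*

*Proof.* The point $\bar x$ of Theorem 14 admits no such $y$, so it is a solution. $\square$

**Example 16.** Theorem 14(i) fails for $\alpha=1$. Take $Y=\mathbb R$, $D=\mathbb R_+$, and $e=1$. Let $X$ be the set of probability vectors in $\ell^1$, and consider Wald's game [19],
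$$f(x,y)=\sum_{i,j}\operatorname{sgn}(i-j)\,x_iy_j.$$
This bounded bilinear form vanishes on the diagonal, so (b1)–(b3) hold with $\alpha=1$. For every $x\in X$, we have $f(x,\delta_j)\to-1$ and $\|\delta_j-x\|\le2$. Hence (i) fails for every $\varepsilon<1/2$.

Thus, among the maximal solvable admissible classes, the principle holds exactly for those with $\alpha\ne1$.

## 5. Equivalent Conditions without Projective Invariance

For the two endpoint classes, one model problem can replace both (a3) and (a4). The first model below is the bifunction of a bilinear zero-sum game. The second is that of a concave quadratic program.

**Theorem 17.** *Let $\mathcal H$ satisfy (a1) and (a2).*

(i) *Suppose that $\mathcal H([-1,1]^2)$ contains $(x_1y_2-x_2y_1)e$. Then $\mathcal H$ is solvable if and only if $\mathcal H\subset\mathcal P_{1,\ell}$ for some $\ell\in B$.*

(ii) *Suppose that $\mathcal H([0,1])$ contains $(x^2-y^2)e$. Then $\mathcal H$ is solvable if and only if $\mathcal H\subset\mathcal P_{0,\ell}$ for some $\ell\in B$.*

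*Proof.* Sufficiency follows from Lemma 8. Let $\mathcal H$ be solvable.

(i) By (a1) and (a2), $\mathcal H(\Delta_N)$ contains $he$ for every skew-symmetric bilinear form $h$. Apply Lemmas 9 and 10.

(ii) By (a1) and (a2), $\mathcal H(\Delta_N)$ contains $(|x|^2-|y|^2)e$. Let $Z$ consist of all means $w=\frac1N\sum_iw_i$, where $w_i\in f(z_i,z_{i+1})$ for some member $f$ and some cycle $(z_i)$ indexed modulo $N$. Repeating two cycles to a common length and passing to the product of their domains shows that $Z$ is a convex cone.

Given $w\in Z$, define $F\in\mathcal H(\Delta_N)$ by
$$F(x,y)=\frac1N\sum_{r=1}^Nf\Big(\sum_ix_iz_{i+r},\ \sum_iy_iz_{i+r}\Big).$$
Then $w\in F(\delta_i,\delta_{i+1})$ for every $i$. So the continuous function $\min_k\zeta_F(\cdot,\delta_k)$ is at most $\xi(w)$ at the vertices, which are the only zeros of $1-|x|^2$ in $\Delta_N$. For each $\eta>0$, there is therefore $C>0$ with
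$$\min_k\zeta_F(x,\delta_k)\le\xi(w)+\eta+C(1-|x|^2)\qquad\forall x\in\Delta_N.$$
Solvability of $F+C(|x|^2-|y|^2)e$ gives $\xi(w)\ge-\eta$. Thus $\xi\ge0$ on $Z$. As in Lemma 10, some $\ell\in B$ is nonnegative on $Z$, and every $f_\ell$ is then cyclically antimonotone. $\square$

**Remark 18.** Condition (a4) cannot simply be omitted from Theorem 12. In the scalar case, consider the bifunctions
$$\partial'g(x,y)=2\big[g((x+y)/2)-g(x)\big],\qquad g\text{ continuous}.$$
They satisfy (a1)–(a3), and any minimizer of $g$ is a solution.

Suppose that they all belonged to one $\mathcal P_\alpha$. On $[0,1]$, the choice $g(x)=\pm x^2$ gives $\pm R_{1/2}$, which forces $\alpha=1/2$ as in Lemma 8. For $g(x)=x^3$, we have $\partial_{1/2}g-\partial'g=(y-x)^3/8$. Hence
$$(y-x)^3-\tfrac12(y-x)\in\mathcal P_{1/2}.$$
This bifunction has no solution on $[0,1]$: take $y$ slightly larger than $x$ if $x<1$, and $y=0$ if $x=1$. That contradicts Lemma 8.

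We have not classified the solvable classes that fail (a3).
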